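# Adaptively Exploiting Confounded Mediators with Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms can search a very large set of interventions when an observed mediator $d$-separates the intervention from the reward. A hidden common cause of the mediator and the reward removes this guarantee, and known adaptive algorithms then pay polynomially in the number of interventions. We study a standard model of such confounding. An intervention sets incentives for $m$ treatments, each subject chooses a treatment according to private tastes, and these tastes may be arbitrarily related to the potential outcomes. For every fixed $m$, we give one algorithm with regret
$$\tilde O\big(\sqrt T+\min\{\zeta T,\;T^{3/4}\}\big),$$
where $\zeta$ is the unknown size of the selection bias. The algorithm receives no marginal distributions, and its regret is polylogarithmic in the number of interventions. Among algorithms with regret $\tilde O(\sqrt T)$ under $d$-separation, this bound is optimal at every $\zeta$, up to logarithms. We also determine the Pareto frontier when the marginals are known but the incentives are hidden. There the exponent $3/4$ becomes $1-1/(2m)$.

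## 1 Introduction

An experimenter often acts on subjects by changing what they choose. A health system sets copayments and patients select a therapy, or an agency sets subsidies and workers select a training program. The chosen treatment $Z$ is observed, and it carries the whole effect of the intervention $A$ on the outcome $Y$. There are few treatments and very many incentive schemes, so it is tempting to learn about all schemes through $Z$. However, subjects know things about themselves that the experimenter does not. Can a mediator still remove the need to try every intervention when it may be confounded?

Without confounding, the answer is known. If $Z$ takes $m$ values and $d$-separates $A$ from $Y$, and its distribution under each action is given, then C-UCB has regret $\tilde O(\sqrt{mT})$ for any action set $\mathcal A$ [23]. Bilodeau, Wang, and Roy [5] called the relevant invariance the *conditionally benign* property and asked how to exploit it without assuming it. Their algorithm has regret $\tilde O(\sqrt{mT})$ when the property holds and $\tilde O(\sqrt{m|\mathcal A|}\,T^{3/4})$ otherwise. Liu, Attias, and Roy [21] then found the optimal trade-off: the product of the two guarantees is of order $|\mathcal A|T$. They also showed that, in general, some knowledge of the marginals is necessary.

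These results treat all failures of $d$-separation alike. Their fallback guarantees are therefore vacuous for large action sets, where a mediator is most valuable. This includes the graph
$$A\longrightarrow Z\longrightarrow Y,\qquad Z\longleftarrow U\longrightarrow Y,\qquad U\text{ unobserved},\tag{1.1}$$
which appears in [5, Figure 1(d)] as a case outside the conditionally benign property.

**Contributions.** We study (1.1) when $Z$ is chosen by additive random utility maximization, with no restriction on how $U$ affects $Y$.

(a) When the experimenter chooses the incentives, we achieve regret $\tilde O(\sqrt T)$ in conditionally benign environments and $\tilde O(T^{3/4})$ under arbitrary confounding. The bound interpolates between these rates as the bias grows. Neither exponent depends on $m$, and no marginals are needed (Theorem 4.2).

(b) We prove a matching lower bound at every level of bias, even for algorithms that know the marginals (Theorem 5.1).

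(c) When only the marginals are known, as in [5], we determine the whole Pareto frontier and show that it deteriorates with $m$ (Theorem 5.2).

**Impact.** To our knowledge, these are the first guarantees that retain the $\sqrt T$ rate under $d$-separation and tolerate arbitrarily strong confounding without a polynomial cost in $|\mathcal A|$. They also give the exponents $(1/2,3/4)$ of [5] a new role. That pair is suboptimal for a fixed action set [21], but it is exactly optimal for confounded choice with a large one.

## 2 Preliminaries

### 2.1 Problem Setting

We use the bandit problem with post-action contexts of [5]. Let $\mathcal Z=[m]$ with $m\ge2$, and let $T\ge2$. An *environment* $\nu=(\nu_a)_{a\in\mathcal A}$ is a family of laws on $\mathcal Z\times[0,1]$. In round $t$, a possibly randomized policy $\pi$ selects $A_t$ and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$.

Write $r(a)=\mathbb E_{\nu_a}Y$ and $r^*=\max_a r(a)$. The *marginals*, or *shares*, are $q_a(z)=\mathbb P_{\nu_a}[Z=z]$. The regret is
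$$R_{\nu,\pi}(T)=\mathbb E\sum_{t=1}^T\big(r^*-r(A_t)\big).$$
An environment is *conditionally benign* if one conditional law of $Y$ given $Z$ serves for all actions.

Throughout, $C$ and $c$ are positive universal constants, and $C_m$ and $c_m$ depend only on $m$. Their values may change from line to line. In describing our results, $\tilde O$ treats $m$ as fixed and hides factors polylogarithmic in $T$ and $|\mathcal A|$.

### 2.2 Specific Algorithms

We use two existing guarantees.

- UCB on $k$ actions has regret at most $C(k+\sqrt{kT\log T})$ [19, Theorem 7.2].
- Suppose C-UCB is given the marginals of a conditionally benign environment. With probability at least $1-C/T$, it satisfies $\sum_{s\le t}(r^*-r(A_s))\le C_m\sqrt t\log T$ for all $t\le T$ [21, Proposition 3.4].

## 3 Random Utility Property

The graph (1.1) does not help by itself. Proofs for this section are in Appendix A.

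**Proposition 3.1.** *Every Bernoulli bandit with means in $[1/4,3/4]$ can be generated by (1.1) so that, under each action, $Z$ is a fair coin independent of $Y$.*

Some restriction on how subjects respond is thus required. We adopt a standard one from the study of instrumental variables [11].

**Definition 3.2.** An environment has the *random utility property* if there are incentive vectors $v(a)\in\mathbb R^m$, and a joint law of tastes $U\in\mathbb R^m$ and potential outcomes $Y(1),\dots,Y(m)\in[0,1]$, such that $\nu_a$ is the law of $(Z(a),Y(Z(a)))$, where
$$Z(a)=\arg\max_{z\in[m]}\{v_z(a)+U_z\}.$$
Ties are broken by a fixed, known priority order.

The joint law is arbitrary. For $m=2$, the property corresponds to the monotonicity condition of Imbens and Angrist [13, 24]. Its first consequence is that actions with similar marginals have similar rewards.

**Lemma 3.3.** *Under the random utility property, $|r(a)-r(b)|\le m\|q_a-q_b\|_1$ for all actions $a,b$.*

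Our main result concerns an experimenter who sets the incentives directly.

**Definition 3.4.** Let $n\ge2$ be a known power of two. An *incentive environment with resolution $n$* is a random utility environment with $\mathcal A=\mathbb Z^m$, $v(a)=a$, and $U\in[0,n)^m$.

After identifying actions that induce the same choice for every taste, there are between $n^{m-1}$ and $(n+1)^m$ actions. The *mandate* for $z$ gives incentive $n$ to $z$ and $0$ to the other treatments. Every subject then chooses $z$, so its mean reward is $\mu_z=\mathbb EY(z)$. Let $\mu^*=\max_z\mu_z$, and define the *selection bias*
$$\zeta(\nu)=\max_{a}\Big|r(a)-\sum_z\mu_zq_a(z)\Big|.$$

In a conditionally benign environment, $\zeta(\nu)=0$ and some mandate is optimal. Under confounding, every mandate can be poor. For example, suppose each subject is cured by exactly one uniformly random treatment and prefers that treatment. Each mandate then earns $1/m$, while equal incentives earn $1$.

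## 4 Analysis of Bandit Algorithms

Fix an incentive environment, and let $L=\log_2(8n)$. Proofs for this section are in Appendix B.

Before settling on a mandate, a policy must rule out that some other scheme is much better. At accuracy $\Delta$ there can be on the order of $\Delta^{-(m-1)}$ distinguishable schemes, which is too many to try separately. Moreover, if the environment is conditionally benign, the search must rarely send subjects to inferior treatments.

Our main tool addresses both difficulties. Given treatment costs $\kappa\in[0,1]^m$ with $\min_z\kappa_z=0$, define
$$\operatorname{cost}(a)=\sum_z\kappa_zq_a(z).$$
This function is unknown, because the marginals are unknown.

**Theorem 4.1.** *Let $\Lambda=L^{Cm^2}\log T$. For all such $\kappa$ and all $\Delta\in(0,1]$, there is a procedure $\mathrm{Survey}(\kappa,\Delta)$, interrupted if the horizon is reached, for which the following hold with probability at least $1-1/T$.*

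1. *It uses at most $\Lambda\Delta^{-3}$ rounds.*
2. *The sum of $\operatorname{cost}(A_t)$ over these rounds is at most $\Lambda\Delta^{-2}$.*
3. *If it finishes, it returns a set $K\supseteq\{a:\operatorname{cost}(a)\le\Delta\}$ and functions $\hat r$ and $\widehat{\operatorname{cost}}$ that are within $\Delta/16$ of $r$ and $\operatorname{cost}$ everywhere on $K$.*

Thus all cheap actions can be evaluated by playing almost exclusively cheap actions, with the sample size of a one-dimensional problem.

The proof has three steps. First, the set of subjects who choose a given treatment is an orthant in taste space. It splits into polylogarithmically many boxes, and only $\tilde O(1/\Delta)$ boxes in total have appreciable mass. A box can be measured by playing the actions at its corners. Second, if the boxes are built in order of increasing treatment cost, all their corners can be kept cheap. Third, the boxes can be located without knowing the marginals by adding treatments one at a time. The share of a new treatment is deduced from what the earlier ones lose.

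Our algorithm uses Survey to test the prediction of $d$-separation at every scale.

> **Algorithm 1: Survey-UCB$(m,n,T)$.** Stop whenever $T$ rounds have elapsed.
>
> 1. Let $\varepsilon$ be the largest power of two that is at most $T^{-1/4}$. Play each mandate $\lceil256\varepsilon^{-2}\log(2mT)\rceil$ times, obtaining empirical means $\hat\mu_z$. Set $\hat\mu^*=\max_z\hat\mu_z$ and $\kappa_z=\hat\mu^*-\hat\mu_z$.
> 2. For $\Delta=1,\frac12,\dots,\varepsilon$, run $\mathrm{Survey}(\kappa,\Delta)$. *Reject* if some $a\in K$ has $\hat r(a)+\widehat{\operatorname{cost}}(a)>\hat\mu^*+\Delta/4$.
> 3. If no scale rejects, run UCB on the $m$ mandates.
> 4. Otherwise, run $\mathrm{Survey}(0,\varepsilon)$ and then play a maximizer of $\hat r$.

**Theorem 4.2 (Main Result).** *In every incentive environment $\nu$, Survey-UCB satisfies*
$$R_{\nu,\pi}(T)\le L^{Cm^2}(\log T)\Big(\sqrt T+\min\{\zeta(\nu)T,\;T^{3/4}\}\Big).$$

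For comparison, when the algorithm of [21] is tuned to have regret $\tilde O(\sqrt{mT})$ in conditionally benign environments, its fallback guarantee is $\tilde O(|\mathcal A|\sqrt{T/m})$. That guarantee requires the marginals, and it is vacuous once $n^{m-1}\ge\sqrt{mT}$.

**Remark 4.3.** The theorem extends to real incentives if $U\in[0,1)^m$ and each difference $U_i-U_j$ has density at most a known $\rho$. Rounding incentives to multiples of $1/n$ changes a subject's choice with probability at most $m^2\rho/n$. It therefore suffices to take $n$ of order $\rho T$.

## 5 Adaptivity for Confounded Mediators

Bilodeau et al. [5] proposed minimizing worst-case regret subject to attaining the optimal rate in conditionally benign environments. We solve this problem up to logarithms, in the worst case over marginals. Proofs for this section are in Appendix C.

### 5.1 Optimality at Every Level of Bias

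**Theorem 5.1.** *Let $n\ge16\sqrt T$ and $1\le B\le T$. Suppose a policy, which may be given the marginals, has regret at most $B$ in every conditionally benign incentive environment. Then for every $\zeta_0\in[0,1]$ there is an incentive environment with $\zeta(\nu)\le\zeta_0$ and*
$$R_{\nu,\pi}(T)\ge c\Big(\sqrt T+\min\{\zeta_0T,\;T/\sqrt B\}\Big).$$

Taking $B=\tilde O(\sqrt T)$ matches Theorem 4.2 for all $\zeta_0$ simultaneously.

### 5.2 The Pareto Frontier with Hidden Incentives

Now let $\mathcal A$ be an arbitrary finite set. The experimenter knows the marginals and knows that the random utility property holds, but does not know the vectors $v(a)$.

**Theorem 5.2.** *Let $\varepsilon\in(0,1]$.*

*(a) For every finite $\mathcal A$ and all marginals, there is a policy with regret at most $C_m(\log T)(\sqrt T+\varepsilon^{-m}+\varepsilon T)$ in every random utility environment with those marginals. The term $\varepsilon T$ is absent if the environment is also conditionally benign.*

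*(b) There are a finite $\mathcal A$ and marginals for which every policy satisfies at least one of the following, among random utility environments with those marginals: its regret is at least $c_m\varepsilon^{-m}$ in some conditionally benign environment, or its regret is at least $c_m\varepsilon T$ in some environment.*

In particular, the minimax exponent in this setting is $m/(m+1)$. The table summarizes our results for large action sets, ignoring logarithms.

| Setting | Best worst-case regret, subject to $\tilde O(\sqrt T)$ when conditionally benign |
|---|---|
| Graph (1.1) only, known marginals | $T$ |
| Random utility, known marginals, hidden incentives | $T^{1-1/(2m)}$ |
| Incentive environments, known or unknown marginals | $T^{3/4}$ |

## 6 Related Work

Causal bandits were introduced by Bareinboim et al. [3] and Lattimore et al. [17]. The closest works to ours are [5] and [21], and the test-then-switch outline of Algorithm 1 comes from [5]. Eldowa et al. [9] refined the regret for unconfounded mediators in terms of the marginals. Abouei et al. [1] studied best-arm identification with unknown marginals in conditionally benign environments.

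Della Penna et al. [8] and Kallus [14] studied bandits with noncompliance, where the arms recommend treatments. Our concern is an action set much larger than the set of treatments. For a binary choice governed by one price, Kleinberg and Leighton [15] and Cesa-Bianchi et al. [7] obtained $T^{2/3}$ rates for revenue and for welfare, respectively.

Measuring a box through its corners is a discrete form of identification by mixed derivatives, as in Lee and Salanié [20]. Decomposing orthants into dyadic boxes is the idea behind range trees [4]. Castiglioni et al. [6] showed that a multivariate distribution function can be learned uniformly from $\tilde O(\Delta^{-3})$ one-bit queries, which gives $T^{3/4}$ regret for fixed-price mechanisms. The zero-cost case of Theorem 4.1 is a close analogue of their result. What is new in that theorem is part 2. Without it, the test alone would cost $\tilde O(T^{3/4})$ in conditionally benign environments.

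Lemma 3.3 connects Theorem 5.2(a) to Lipschitz bandits [16], where related trade-offs arise in adapting to smoothness [10, 22]. Our lower bounds use the change of measure of [5, 18]. The additional work is to realize the hard instances by random utility models, for which we use the classical inversion of choice probabilities [12].

## 7 Discussion

A confounded mediator can still make a very large action set tractable, provided subjects respond to incentives coherently. Protection against confounding is then compatible with the $\sqrt T$ rate, and its optimal price is $T^{3/4}$ for any fixed number of treatments.

Several questions remain. We have not determined the minimax exponent for incentive environments when nothing is required in the conditionally benign case. Theorems 4.2 and 5.1 place it in $[2/3,3/4]$. The factor $L^{Cm^2}$ is large, and we make no claim of computational efficiency. Finally, Theorem 4.2 needs incentives strong enough to override every taste, and it does not charge the experimenter for paying them.

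## A Proofs for the Random Utility Property

### A.1 Proof of Proposition 3.1

Let $U=(Y(1),Y(2))$ consist of two independent fair bits, and let $Y=Y(Z)$. Given a target mean $r(a)$, put $\theta_a=2r(a)-1\in[-1/2,1/2]$ and
$$\mathbb P[Z=1\mid U,a]=\tfrac12+\theta_a\big(Y(1)-Y(2)\big).$$
For $z=1,2$, this gives $\mathbb P_{\nu_a}[Z=z]=1/2$ and $\mathbb P_{\nu_a}[Z=z,Y=1]=(1+\theta_a)/4=r(a)/2$. ∎

### A.2 Proof of Lemma 3.3

Let $d=v(b)-v(a)$, and let $\rho:[m]\to[m]$ rank the coordinates of $d$ in increasing order. If a subject chooses $i$ under $a$ and $j\ne i$ under $b$, then $d_j>d_i$, since otherwise $i$ would still be preferred to $j$. Hence
$$\mathbf 1\{Z(a)\ne Z(b)\}\le\rho(Z(b))-\rho(Z(a)).$$
Taking expectations gives $|r(a)-r(b)|\le\mathbb P[Z(a)\neq Z(b)]\le m\|q_a-q_b\|_1$. ∎

## B Proofs for Regret Bounds

### B.1 Menus and Boxes

Relabel the treatments so that $0=\kappa_1\le\dots\le\kappa_m$. Let $P$ be the true law of $U$. Below, a *law* is any distribution on $[0,n)^m$.

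A *$j$-menu* is a vector $a\in\mathbb Z^j$. It is played by giving treatments $j+1,\dots,m$ the incentive $a_1-n$, so that nobody chooses them. For $i\le j$, let $E_i(a)$ be the set of tastes that choose $i$. This set grows with $a_i$, shrinks with each other coordinate, and is unchanged when a constant is added to all coordinates.

Adding treatment $j+1$ with incentive $y$ moves subjects only to $j+1$, which is the most costly treatment on offer. Therefore
$$\max\big\{\operatorname{cost}(a),\,\kappa_{j+1}P(E_{j+1}(a,y))\big\}\le\operatorname{cost}(a,y)\le\operatorname{cost}(a)+\kappa_{j+1}P(E_{j+1}(a,y)).\tag{B.1}$$

For $h\ne i$, let $W_{ih}$ be the smallest integer value of $a_h-a_i$ at which a subject prefers $h$ to $i$. It is a function of $U$ with values in $(-n,n]$. If $a_i=0$, then
$$E_i(a)=\{W_{ih}>a_h\text{ for all }h\in[j]\setminus\{i\}\}.$$

An *$(i,j)$-box* is a set
$$\{W_{ih}\in I_h\text{ for all }h\in[j]\setminus\{i\}\},$$
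specified by intervals $I_h=(\ell_h,u_h]$ or $I_h=(\ell_h,\infty)$ with integer endpoints. Its *corners* are the $j$-menus $b$ in which $b_i=0$ and every other $b_h$ is a finite endpoint of $I_h$. Its *lower corner* is $\ell$, with $\ell_i=0$. Expanding the product of the factors $\mathbf 1\{W_{ih}>\ell_h\}-\mathbf 1\{W_{ih}>u_h\}$ shows that every box $S$ satisfies
$$\mathbf 1_S=\sum_{b}\pm\mathbf 1_{E_i(b)},\qquad \mathbf 1_S\,\mathbf 1\{W_{i,j+1}>y\}=\sum_b\pm\mathbf 1_{E_i(b,y)}.\tag{B.2}$$
Both sums run over the at most $2^{j-1}$ corners of $S$, and the second identity applies when $j<m$.

### B.2 Decomposing Choice Sets

Call $K\subseteq\mathbb Z^j$ *triangular* if
$$K=\{a:f_h(a_1,\dots,a_h)\le0\text{ for all }h\le j\},$$
where $f_1\equiv0$ and each $f_h$ is nondecreasing in its last argument, nonincreasing in the others, and unchanged when a constant is added to all arguments.

**Lemma B.1.** *Let $K\subseteq\mathbb Z^j$ be triangular, $i\le j$, $Q$ a law, and $\eta>0$. There is a family of at most $L^{j-1}/\eta$ $(i,j)$-boxes with the following properties.*

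*(a) All their corners lie in $K$.*

*(b) Each taste belongs to at most $L^{j-1}$ of them.*

*(c) For every $a\in K$ with $a_i=0$, there are at most $L^{j-1}$ disjoint boxes in the family, each with lower corner $\ell\ge a$, whose union is contained in $E_i(a)$ and misses at most $L^{j-1}\eta$ of its $Q$-mass.*

*Proof.* We generate a tree of boxes by choosing $I_h$ for $h\in[j]\setminus\{i\}$ in increasing order, with $\ell_i=0$. Once $\ell_1,\dots,\ell_{h-1}$ are fixed, let $t$ be the largest integer $x\le n$ such that $f_h(\ell_1,\dots,\ell_{h-1},x)\le0$. If there is none, abandon the branch. The options for $I_h$ are $(t,\infty)$, the interval $(t-2n,t]$, and all intervals obtained from the latter by repeated halving down to length one.

Each integer lies in at most $L$ options. Hence each taste lies in at most $L^{j-1}$ completed boxes.

Now take $a\in K$ with $a_i=0$. If some $a_h\ge n$, then $E_i(a)$ is empty and no boxes are needed. Otherwise we descend the tree, maintaining $\ell_g\ge a_g$ for all $g<h$. By monotonicity,
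$$f_h(\ell_1,\dots,\ell_{h-1},a_h)\le f_h(a_1,\dots,a_h)\le0,$$
so $t$ exists and $a_h\le t$. Put $x=\max\{a_h,t-2n\}$. Since $W_{ih}>-n\ge t-2n$, the conditions $W_{ih}>a_h$ and $W_{ih}>x$ are equivalent. The binary expansion of $t-x$ partitions $(x,\infty)$ into at most $L$ options, each with left endpoint at least $a_h$. Following all these options partitions $E_i(a)$ into at most $L^{j-1}$ boxes with $\ell\ge a$.

Let $b$ be a corner of one of these boxes. For $h\ne i$, we have $b_h\le t$ and $b_g\ge\ell_g$ for all $g<h$, so constraint $h$ holds at $b$. Constraint $i$ holds because $b_i=a_i$ and $b\ge a$. Thus $b\in K$.

Keep the boxes that occur in some such partition and have $Q$-mass at least $\eta$. Properties (a)–(c) follow. By (b), their total mass is at most $L^{j-1}$, which bounds their number. ∎

### B.3 The Survey Procedure

Set
$$\Gamma=9m(2L)^m,\qquad\eta=\frac{\Delta}{16\Gamma^m},\qquad e_j=\Gamma^{j-1}\eta .$$
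Survey collects data through two calls, each applied to a $j$-menu $b$ with fresh samples.

- $\mathrm{Measure}(b)$ plays $b$ for $\lceil\eta^{-2}\log(2mT)\rceil$ rounds. For each $i$, it reports the empirical means of $\mathbf 1\{Z=i\}$ and $Y\mathbf 1\{Z=i\}$. It is *correct* if all are within $\eta$ of their expectations.
- $\mathrm{Check}(b)$ plays $b$ for $\lceil3\Delta^{-1}\log T\rceil$ rounds and forms the empirical estimate of $x=\kappa_jP(E_j(b))$. It reports "$x\le8\Delta$" if the estimate is at most $4\Delta$, and "$x>2\Delta$" otherwise. It is *correct* if the report is true.

Each call is incorrect with conditional probability at most $T^{-2}$. For Measure this follows from Hoeffding's inequality. For Check with $N$ rounds, the multiplicative Chernoff bounds give error probability at most $e^{-2N\Delta/3}$ when $x\le2\Delta$ and at most $e^{-N\Delta}$ when $x>8\Delta$. Both reports are true in the remaining case.

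Survey starts with $K_1=\mathbb Z$ and an arbitrary law $Q_1$. In stage $j=1,\dots,m$, it applies Lemma B.1 to $(K_j,i,Q_j,\eta)$ for each $i\le j$, obtaining a family $\mathcal B_{ij}$.

**Stage $j<m$.** For each $i\le j$ and each $S\in\mathcal B_{ij}$, with lower corner $\ell$, do the following.

1. *Find the affordable range.* Run a binary search over $y$ using $\mathrm{Check}(\ell,y)$, starting from the endpoints $-n$ and $n+1$. Nobody chooses $j+1$ when $y=-n$. With correct reports, the search returns $t_S\in[-n,n]$ such that
$$\kappa_{j+1}P(E_{j+1}(\ell,t_S))\le8\Delta,$$
and either $t_S=n$ or "$x>2\Delta$" was reported at $t_S+1$.

2. *Learn how many subjects stay.* Consider the nonincreasing function $\phi_S(y)=P(S\cap\{W_{i,j+1}>y\})$. By (B.2), calling $\mathrm{Measure}(b,y)$ at all corners $b$ evaluates $\phi_S(y)$ to within $\xi=2^{j-1}\eta$. Evaluate it at both endpoints of $[-n,t_S]$. Whenever an interval has length greater than one and estimated drop greater than $4\xi$, evaluate its integer midpoint and recurse on both halves.

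Call a law $Q$ *plausible* if
$$|Q(E_i(a))-Q_j(E_i(a))|\le e_j\quad\text{for all }a\in K_j\text{ and }i\le j,\tag{B.3}$$
and all Check reports and measured shares of this stage are correct with $Q$ in place of $P$. Choose any plausible law $Q_{j+1}$, or an arbitrary law if none is plausible. Set
$$K_{j+1}=\{(a,y):a\in K_j,\ \kappa_{j+1}Q_{j+1}(E_{j+1}(a,y))\le2\Delta\}.$$
This set is triangular, by the monotonicity of $E_{j+1}$.

**Stage $m$.** Call Measure at all corners of all boxes. By (B.2), this gives an estimate of $\mathbb E[Y(i)\mathbf 1_S]$ for each $S\in\mathcal B_{im}$.

Return $K=K_m$. For $a\in K$ and each $i$, translate $a$ so that $a_i=0$ and take its boxes from Lemma B.1(c). Let $\hat r(a)$ be the sum of the estimates over these boxes and over $i$. Let $\widehat{\operatorname{cost}}(a)=\sum_i\kappa_iQ_m(E_i(a))$.

### B.4 Proof of Theorem 4.1

At most $T$ calls are completed, so all of them are correct with probability at least $1-1/T$. An interrupted run with correct reports is a prefix of a complete run with correct reports. It therefore suffices to analyze a complete run of this kind.

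**Invariant.** We prove by induction on $j$ that

- (i) $K_j$ contains every $j$-menu of cost at most $\Delta$;
- (ii) every menu in $K_j$ has cost at most $3j\Delta$;
- (iii) $P$ satisfies (B.3).

For $j=1$ these hold because everyone chooses treatment 1, which has cost zero.

We first record a bound that is valid in every stage. Put $D=(2L)^{j-1}$. Given $a\in K_j$ with $a_i=0$, let $G$ be the part of $E_i(a)$ missed by its boxes. By (B.2) and Lemma B.1(a), $\mathbf 1_G$ is a signed sum of at most $1+D$ indicators $\mathbf 1_{E_i(b)}$ with $b\in K_j$. Hence every law $Q$ satisfying (B.3) has
$$Q(G)\le L^{j-1}\eta+(1+D)e_j\le3De_j.\tag{B.4}$$

Assume the invariant at some $j<m$. Then $P$ is plausible, and so $Q_{j+1}$ is plausible too.

*Claim. Let $Q$ and $Q'$ be plausible, let $a\in K_j$, and suppose that $\kappa_{j+1}Q(E_{j+1}(a,y))\le2\Delta$. Then*
$$|Q(E_i(a,y))-Q'(E_i(a,y))|\le e_{j+1}\quad\text{for all }i\le j+1.$$

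To prove the claim, first fix $i\le j$ and translate $(a,y)$ so that $a_i=0$. Let $S$ be one of the boxes of $E_i(a)$, with lower corner $\ell$. Since $\ell\ge a$, we have $\kappa_{j+1}Q(E_{j+1}(\ell,y))\le2\Delta$. If $t_S<n$, the report at $t_S+1$ is true for $Q$, which forces $y\le t_S$. Clipping $y$ to $[-n,n]$ does not change the event $\{W_{i,j+1}>y\}$. In evaluating $\phi_S(y)$ we may therefore assume that $y\in[-n,t_S]$.

Either $y$ was evaluated, or it lies in an interval with estimated drop at most $4\xi$. By monotonicity, the values of $\phi_S(y)$ under $Q$ and $Q'$ differ by at most $6\xi$.

The set $E_i(a,y)$ is the disjoint union of the sets $S\cap\{W_{i,j+1}>y\}$ and a subset of $G$. By (B.4),
$$|Q(E_i(a,y))-Q'(E_i(a,y))|\le6\xi L^{j-1}+3De_j\le9De_j .$$
The $j+1$ shares sum to one under both laws. So for $i=j+1$ the difference is at most $9jDe_j\le e_{j+1}$. This proves the claim.

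Now suppose $(a,y)\in K_{j+1}$. The claim with $Q=Q_{j+1}$ and $Q'=P$ gives (iii). Since $e_{j+1}\le\Delta$, it also gives $\kappa_{j+1}P(E_{j+1}(a,y))\le3\Delta$, and (ii) follows from (B.1).

Suppose instead that $\operatorname{cost}(a,y)\le\Delta$. By (B.1) and the induction hypothesis, $a\in K_j$ and $\kappa_{j+1}P(E_{j+1}(a,y))\le\Delta$. The claim with $Q=P$ and $Q'=Q_{j+1}$ shows that $(a,y)\in K_{j+1}$. This gives (i) and completes the induction.

**Accuracy.** Let $a\in K_m$ and $D=(2L)^{m-1}$. Recall that $r(a)=\sum_i\mathbb E[Y(i)\mathbf 1_{E_i(a)}]$. For each $i$, measurement errors contribute at most $D\eta$, and the missed set contributes at most $3De_m$ by (B.4). Hence
$$|\hat r(a)-r(a)|\le4mDe_m\le\Gamma^m\eta=\Delta/16 .$$
By (iii), the error of $\widehat{\operatorname{cost}}(a)$ is at most $me_m\le\Delta/16$. Together with (i), this proves part 3.

**Number of calls.** Each binary search uses at most $L$ calls to Check. In the bisection for $S$, every split interval has true drop greater than $2\xi\ge\eta$. The drops at one depth sum to at most $P(S)$, and there are at most $L$ depths. So $S$ needs at most $2+LP(S)/\eta$ evaluations.

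By Lemma B.1, $|\mathcal B_{ij}|\le L^{j-1}/\eta$ and $\sum_{S\in\mathcal B_{ij}}P(S)\le L^{j-1}$. Each evaluation uses at most $2^{j-1}$ calls. Thus each pair $(i,j)$, including those with $j=m$, requires at most $(2L)^m/\eta$ calls of each kind. There are at most $m^2$ pairs.

**Rounds and cost.** Every call uses at most $C\eta^{-2}\log(2mT)$ rounds. A call to Check costs at most its length, which is at most $C\Delta^{-1}\log(2mT)$.

Measure is applied either to a menu in $K_m$, or to $(b,y)$ with $b\in K_j$, $b\ge\ell$, and $y\le t_S$. In the second case, $E_{j+1}(b,y)\subseteq E_{j+1}(\ell,t_S)$. By (ii) and (B.1), each round of Measure therefore costs at most $(3m+8)\Delta$.

Consequently, the number of rounds is at most
$$Cm^2(2L)^m\eta^{-3}\log(2mT),$$
and the total cost is at most $Cm\Delta$ times this quantity. Since $\eta^{-1}=16\Gamma^m/\Delta$ and $\Gamma\le L^{Cm}$, parts 1 and 2 follow. ∎

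### B.5 Proof of Theorem 4.2

Write $\zeta=\zeta(\nu)$, and note that $T^{-1/4}/2<\varepsilon\le T^{-1/4}$. With probability at least $1-C(\log T)/T$, every $\hat\mu_z$ is within $\varepsilon/16$ of $\mu_z$ and every run of Survey satisfies Theorem 4.1. The complementary event contributes at most $C\log T$ to the regret, so we work on the good event.

*Step 1* contributes at most $Cm\sqrt T\log(2mT)$.

*Step 2.* We have $r^*\le\mu^*+\zeta$ and $\operatorname{cost}(a)=\hat\mu^*-\sum_z\hat\mu_zq_a(z)$. Hence every action satisfies
$$r^*-r(a)\le\operatorname{cost}(a)+2\zeta+\varepsilon/8.$$
Summing over scales, this step lasts at most $\min\{T,2\Lambda\varepsilon^{-3}\}$ rounds and has total cost at most $2\Lambda\varepsilon^{-2}$. As $\zeta\le1$, its regret is at most $C\Lambda(\sqrt T+\min\{\zeta T,T^{3/4}\})$.

*Step 3.* Suppose that no scale rejects. Fix an action $a$, and let $\Delta$ be the smallest scale with $\operatorname{cost}(a)\le\Delta$. Then $a$ belongs to the set returned at that scale, so
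$$r(a)+\operatorname{cost}(a)\le\hat\mu^*+3\Delta/8 .$$
If $\Delta>\varepsilon$, then $\operatorname{cost}(a)>\Delta/2$, and so $r(a)\le\hat\mu^*$. If $\Delta=\varepsilon$, then $r(a)\le\hat\mu^*+3\varepsilon/8$. It follows that $r^*-\mu^*\le\min\{\zeta,\varepsilon\}$. UCB uses fresh samples, so this step contributes at most
$$C(m+\sqrt{mT\log T})+\min\{\zeta T,T^{3/4}\}.$$

*Step 4.* Suppose that scale $\Delta$ rejects because of an action $a$. Then
$$\zeta\ge r(a)-\sum_z\mu_zq_a(z)\ge r(a)+\operatorname{cost}(a)-\hat\mu^*-\frac\varepsilon{16}>\frac\Delta8-\frac\varepsilon{16}\ge\frac\varepsilon{16}.$$
Thus $T^{3/4}\le32\min\{\zeta T,T^{3/4}\}$.

With zero costs, Survey returns $K=\mathbb Z^m$. The function $\hat r$ takes finitely many values, and any maximizer is within $\varepsilon/8$ of optimal. This step therefore contributes at most $\Lambda\varepsilon^{-3}+\varepsilon T/8\le C\Lambda T^{3/4}$. Adding the contributions proves the theorem. ∎

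## C Proofs for Adaptivity

### C.1 A Change of Measure

**Lemma C.1.** *Let $\nu^0,\dots,\nu^N$ be environments with the same marginals, and let $\mathcal A_1,\dots,\mathcal A_N$ be disjoint sets of actions. Suppose that for each $i\geq 1$:*

- *$\nu^i_a=\nu^0_a$ outside $\mathcal A_i$, and $\mathrm{KL}(\nu^0_a\Vert\nu^i_a)\le\lambda$ on $\mathcal A_i$;*
- *every action in $\mathcal A_i$ is suboptimal by at least $g$ under $\nu^0$;*
- *every action outside $\mathcal A_i$ is suboptimal by at least $g$ under $\nu^i$.*

*If a policy has regret less than $gT/8$ in all $N+1$ environments, then its regret in $\nu^0$ is at least $gN/(2\lambda)$.*

*Proof.* Let $T_i$ count the plays in $\mathcal A_i$. By Markov's inequality, the event $\{T_i\ge T/2\}$ has probability at most $1/4$ under $\nu^0$ and at least $3/4$ under $\nu^i$. Pinsker's inequality and the chain rule give $\lambda\,\mathbb E_{\nu^0}T_i\ge1/2$. The regret in $\nu^0$ is at least $g\sum_i\mathbb E_{\nu^0}T_i$. ∎

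In both applications the rewards are Bernoulli. The laws $\nu^0_a$ and $\nu^i_a$ differ only in the mean of $Y$ given $Z=1$, which increases by $2\gamma/q_a(1)$ and stays within $[3/8,5/8]$. The Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ then gives
$$\mathrm{KL}(\nu^0_a\Vert\nu^i_a)\le20\gamma^2/q_a(1).\tag{C.1}$$

### C.2 Proof of Theorem 5.1

If $U\equiv0$, the environment is conditionally benign and the problem is an $m$-armed bandit. This gives the lower bound $c\sqrt T$ [2, Theorem 5.1], which suffices when $\zeta_0<T^{-1/2}$.

Otherwise, let
$$M=\big\lceil\max\{3\sqrt B,1/\zeta_0\}\big\rceil,\qquad\gamma=\frac1{32M}.$$
Then $4M\le16\sqrt T\le n$. Let $U_1$ be uniform on $\{\frac12,\frac32,\dots,4M-\frac12\}$, and let $U_z=0$ for $z\ge2$. A subject chooses treatment 1 exactly when
$$U_1>x(a):=\max_{z\ge2}a_z-a_1 .$$

In $\nu^0$, the potential outcomes are Bernoulli and independent of $U$, with $\mu_1=\frac12-\gamma$ and $\mu_z=\frac12$ for $z\ge2$. This environment is conditionally benign, and $r(a)=\frac12-\gamma q_a(1)$.

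For $i\in[M]$, obtain $\nu^i$ by raising the conditional mean of $Y(1)$ by $\frac14$ at $U_1=2i-\frac12$ and lowering it by $\frac14$ at $U_1=2i-\frac32$. These changes are unobserved or cancel, except on
$$\mathcal A_i=\{a:x(a)=2i-1\}.$$
On this set, $q_a(1)\ge\frac12$ and the mean reward rises by $1/(16M)=2\gamma$. In particular, $\zeta(\nu^i)=2\gamma\le\zeta_0$.

By (C.1), the hypotheses of Lemma C.1 hold with $N=M$, $g=\gamma/2$, and $\lambda=40\gamma^2$. Since $gN/(2\lambda)=M^2/5>B$, one of these environments has regret at least
$$\frac{\gamma T}{16}=\frac T{512M}\ge c\min\{\zeta_0T,\;T/\sqrt B\}.$$
The larger of our two lower bounds is at least half their sum. ∎

### C.3 Proof of Theorem 5.2(a)

Group the actions by rounding $q_a(1),\dots,q_a(m-1)$ down to multiples of $\varepsilon$, and keep one action from each group. There are $N\le(2/\varepsilon)^{m-1}$ representatives. By Lemma 3.3, the best of them is within $2m^2\varepsilon$ of optimal.

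The policy first runs elimination on the representatives. For $d=1,\frac12,\dots$, ending with the first $d\le\varepsilon$, it plays each survivor $\lceil d^{-2}\log(2T)\rceil$ times and discards those whose empirical mean is more than $2d$ below the best.

With probability at least $1-1/T$, every estimate has error at most its value of $d$. The best representative then survives, and every action played in phase $d$ is within $8d+2m^2\varepsilon$ of optimal. Elimination therefore incurs regret at most $C_mN\varepsilon^{-1}\log T\le C_m\varepsilon^{-m}\log T$. Its final empirical leader $\hat a$, with empirical mean $u$, satisfies
$$|u-r(\hat a)|\le\varepsilon,\qquad r^*-r(\hat a)\le C_m\varepsilon.$$

The policy then runs C-UCB on all of $\mathcal A$. It switches permanently to $\hat a$ if the total reward from the first $t$ rounds of C-UCB ever falls below $t(u-\varepsilon)-H$. Here $H=C_m\sqrt T\log T$, with a sufficiently large constant. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ this total stays within $H/2$ of the corresponding sum of mean rewards.

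In a conditionally benign environment, the guarantee in Section 2.2 bounds the regret of C-UCB by $H/2$ with probability at least $1-C/T$. Since $u-\varepsilon\le r^*$, no switch occurs.

In any environment, the reward up to the switch or the horizon is at least $t(u-\varepsilon)-H-1$. These rounds thus incur regret at most $C_m\varepsilon T+2H+1$. Playing $\hat a$ afterwards adds at most $C_m\varepsilon T$. The failure events contribute a constant. ∎

### C.4 Proof of Theorem 5.2(b)

Let $M=\lceil1/\varepsilon\rceil$, $\delta=1/(4mM)$, and $\gamma=2^{-(m+2)}\delta$.

**Marginals.** For each $i=(i_2,\dots,i_m)\in\{0,\dots,M-1\}^{m-1}$, include an action with
$$q_i(z)=\frac1{2m}+2\delta i_z\qquad(z\ge2).$$
Then $q_i(1)\ge1/m$. Include one further action that gives treatment 1 share $1/(2m)$ and divides the rest equally. Any two of these marginals differ by at least $2\delta$ in some coordinate.

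**The conditionally benign environment.** In $\nu^0$, the tastes are independent standard Gumbel variables and $v(a)=\log q_a$, which produces the required marginals. The potential outcomes are Bernoulli and independent of the tastes, with $\mu_1=\frac12-\gamma$ and $\mu_z=\frac12$ otherwise. Each action $i$ is suboptimal by at least $\gamma/(2m)$.

**Tastes in $\nu^i$.** Let $X_1=0$, and let $X_2,\dots,X_m$ be independent and uniform on $[-1,1]$. Let $w$ be the law of $\arg\max_zX_z$, and set
$$\bar v=\log\frac{q_i-\delta w}{1-\delta}$$
coordinatewise. This is well defined because $q_i(z)\ge1/(2m)>\delta$.

With probability $1-\delta$, a subject has Gumbel tastes. With probability $\delta$, the subject is *special* and has $U=-\bar v+sX$, where $s>0$ is chosen below. The incentives $v(i)=\bar v$ produce the shares $q_i$.

For every other action $a$, let $v(a)$ minimize
$$x\longmapsto\mathbb E\max_z(x_z+U_z)-\langle q_a,x\rangle .$$
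This function is convex and unchanged by adding a constant to all coordinates. It is coercive on $\{x_1=0\}$, because $q_a$ has positive entries, so a minimizer exists. Ties have probability zero, so the function is differentiable, and its gradient is the vector of shares at $x$ minus $q_a$. Hence $v(a)$ produces the shares $q_a$.

**Outcomes in $\nu^i$.** Keep the outcomes of $\nu^0$, except that for special subjects we add $\frac14\prod_{z\ge2}\operatorname{sign}(-X_z)$ to the mean of $Y(1)$. Under incentives $x$, a special subject chooses treatment 1 exactly when
$$X_z<t_z:=\frac{(x_1-\bar v_1)-(x_z-\bar v_z)}s\qquad\text{for all }z\ge2,$$
up to a null event. The resulting change in $\mathbb P[Z=1,Y=1]$ is
$$\frac\delta4\prod_{z\ge2}\frac{(1-|t_z|)_+}2 .$$

At $x=\bar v$, this equals $2\gamma$. It is nonzero only if, after a translation, $x$ is within $s$ of $\bar v$ in every coordinate. For small enough $s$, such an $x$ changes each share among the Gumbel subjects by less than $\delta$. Since special subjects have mass $\delta$, every overall share is then less than $2\delta$ from its value at action $i$. No other action has such shares, so $\nu^i_a=\nu^0_a$ for all $a\ne i$.

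Under $\nu^i$, action $i$ has mean reward at least $\frac12+\gamma$, and all others have mean reward at most $\frac12$. By (C.1), the hypotheses of Lemma C.1 hold with $N=M^{m-1}$, $g=\gamma/(2m)$, and $\lambda=20m\gamma^2$. Either one of these environments has regret at least $\gamma T/(16m)\ge c_m\varepsilon T$, or the regret in $\nu^0$ is at least
$$\frac{M^{m-1}}{80m^2\gamma}\ge c_m\varepsilon^{-m}.\qquad∎$$
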